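\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Rot}{\mathbf{R}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}

\begin{document}

\title{Convergence of Element-based Formation Control: a Short Proof from One Shared Direction}
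\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence theorem of Cao and Xie for element-based formation control.
The theorem concerns single-integrator agents in 2D or 3D that descend a positively weighted distortion energy on non-degenerate reference simplices connected through their faces.
Convergence is global for the translation- and scaling-invariant energies, and local for the rotation- and similarity-invariant ones.
Our proof rests on one observation: the difference of two scaled rotations attains its norm on every hyperplane, and in particular on the face shared by two elements.
The triangle inequality then bounds the formation error by the square root of the energy, and a one-variable identity yields convergence.
The four controllers are treated together, without computing a Hessian and without center manifold theory or the {\L}ojasiewicz inequality for analytic functions.
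On the same global or local sets of initial conditions, the proof also shows convergence to a single target configuration at an explicit exponential rate.
\end{abstract}

\section{Introduction}
\label{sec:intro}
\IEEEPARstart{F}{ormation} controllers often steer a group of agents along the negative gradient of an energy that vanishes at the desired shape.
Since that shape may be translated, and often rotated or scaled, the minimizers are not isolated.
This is the main obstacle in proving convergence.

Two approaches to this obstacle are common.
The first linearizes the closed loop and checks that the only neutral directions are symmetries.
One then applies a stability theorem for manifolds of equilibria~\cite{krick,marina}, or passes to the manifold of edge lengths~\cite{theran}.
The second compares the energy with its gradient, using either the {\L}ojasiewicz inequality for analytic functions~\cite{loj,oh} or infinitesimal rigidity~\cite{suttner}.

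Recently, Cao and Xie~\cite{cao} proposed controllers whose energies are defined on triangles or tetrahedra through the deformation gradient.
Their main result~\cite[Theorem~1]{cao} establishes convergence for four such energies, and their proof belongs to the first approach.
It determines the zero set of each energy, derives the second variations of the two non-quadratic energies, and computes four Hessian kernels.
We know of no other proof in the literature.

In parallel, nonlinear elasticity offers \emph{geometric rigidity} estimates, which bound the distance from a deformation to a single rigid motion or conformal map by its energy~\cite{fjm,fz}.
In optimization, such quadratic growth of a $C^2$ function is known to imply the local gradient inequality of Polyak~\cite{polyak}; see~\cite{rb}.

Motivated by these results, we prove a rigidity estimate directly for formations, where it takes only a few lines.
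We work under the hypotheses of~\cite{cao}: single integrators, non-degenerate reference elements, a connected dual graph and positive weights.
Our contributions are as follows.
\begin{enumerate}
    \item We bound the distance to the target set by an explicit multiple of the square root of the energy, wherever the energy is defined. The proof uses one common direction for each pair of adjacent elements, and it replaces both the zero-set analysis and all the Hessian computations.
    \item We deduce the four statements of~\cite[Theorem~1]{cao}, two global and two local, by one calculus argument. It also gives a limit point and an explicit exponential rate.
\end{enumerate}
The theorem and the controllers are due to Cao and Xie, and the analytic ideas are known (see Sec.~\ref{subsec:con}). What is new is the route to the theorem.
No result of the cited papers is used in the proof.

Section~\ref{sec:problem} sets up the problem and Sec.~\ref{sec:element} recalls the controllers.
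Section~\ref{sec:theo} contains the analysis and a comparison with other arguments.
Section~\ref{sec:conclusion} concludes, and the Appendix completes the proof.

\emph{Notations:} We write $\|\cdot\|$ for the Euclidean norm of a vector and the induced norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm, so that $\|\mathbf{A}\|\le\|\mathbf{A}\|_F$.
The identity matrix is $\I$.
A hyperplane is a linear subspace of $\R^d$ of dimension $d-1$.

\section{Problem Formulation}
\label{sec:problem}
Let $d\in\{2,3\}$.
Agents $i=1,\dots,N$ have positions $\p_i\in\R^d$ and reference positions $\q_i\in\R^d$, stacked into $\p,\q\in\R^{dN}$, and they move according to
\begin{equation}\label{eq:dyn}
    \dot{\p}_i=\mathbf{u}_i .
\end{equation}
The formation is made up of a set $\E$ of $m$ elements.
An element $e$ has a vertex set $\V_e=\{e_0,\dots,e_d\}$ of $d+1$ agents, and every agent belongs to some element.
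Two elements are adjacent in the \emph{dual graph} if they share a face, that is, $d$ agents.

Let $\Q$ be one of the four sets
\begin{align*}
    \Q_{\mathrm{T}}&=\{\I\}, & \Q_{\mathrm{TS}}&=\{s\I \mid s\in\R\},\\
    \Q_{\mathrm{TR}}&=\SO(d), & \Q_{\mathrm{TRS}}&=\{s\Rot \mid s>0,\ \Rot\in\SO(d)\}.
\end{align*}
The corresponding target set is
\begin{equation}\label{eq:M}
    \M=\{\p \mid \p_i=\X\q_i+\mathbf{b}\ \ \forall i,\ \ \X\in\Q,\ \mathbf{b}\in\R^d\}.
\end{equation}
We drop the subscripts $\mathrm{T}$, $\mathrm{TR}$, $\mathrm{TS}$, $\mathrm{TRS}$ from statements that apply to all four cases.
The assumptions are those of~\cite{cao}.

\begin{assumption}[Non-degenerate Reference]\label{ass:ref}
    No element has its $d+1$ reference positions in a proper affine subspace of $\R^d$.
\end{assumption}

\begin{assumption}[Topology Connectivity]\label{ass:topo}
    Any two elements are joined by a path in the dual graph.
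\end{assumption}

\section{Element-based Controllers}
\label{sec:element}

\subsection{Discrete Deformation Gradient}
By Assumption~\ref{ass:ref}, each element $e$ has a unique matrix $\F_e\in\R^{d\times d}$, its deformation gradient, such that
\begin{equation}\label{eq:F}
    \F_e(\q_i-\q_j)=\p_i-\p_j,\qquad i,j\in\V_e .
\end{equation}
It depends linearly on $\p$.

\subsection{Energies and Control Law}
For arbitrary weights $w_e>0$, such as the reference volumes, the energy and the control law of~\cite{cao} are
\begin{gather}
    V(\p)=\sum_{e\in\E}w_e\Psi(\F_e),\quad \Psi(\F)=\|\F-\Proj(\F)\|_F^2, \label{eq:V}\\
    \mathbf{u}_i=-\nabla_{\p_i}V(\p), \label{eq:law}
\end{gather}
where
\begin{align*}
    \Proj_{\mathrm{T}}(\F)&=\I, & \Proj_{\mathrm{TS}}(\F)&=\tfrac1d\tr(\F)\,\I,\\
    \Proj_{\mathrm{TR}}(\F)&=\Rot, & \Proj_{\mathrm{TRS}}(\F)&=\tfrac1d\tr(\Rot^\top\F)\,\Rot .
\end{align*}
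Here $\Rot=\mathbf{U}\mathbf{V}^\top$ comes from a singular value decomposition $\F=\mathbf{U}\boldsymbol{\Sigma}\mathbf{V}^\top$ with $\mathbf{U},\mathbf{V}\in\SO(d)$ and positive singular values.
Such a decomposition exists exactly when $\det\F>0$, and then $\Rot=\F(\F^\top\F)^{-1/2}$ and $\tr(\Rot^\top\F)=\tr(\boldsymbol{\Sigma})>0$.

Accordingly, $V$ is defined on the open set
\begin{equation*}
    \D=\begin{cases}
        \R^{dN} & (\mathrm{T},\mathrm{TS}),\\
        \{\p\mid \det\F_e>0\ \ \forall e\in\E\} & (\mathrm{TR},\mathrm{TRS}),
    \end{cases}
\end{equation*}
which contains $\M$.
The solutions considered below never leave $\D$, so it does not matter how $V$ is extended outside it.

We need only three facts, all visible from the formulas.
First, $\Proj$ takes values in $\Q$.
Second, $\Proj$ fixes $\Q$ pointwise, so $V=0$ on $\M$.
Third, $V$ is a quadratic polynomial in cases $\mathrm{T}$ and $\mathrm{TS}$, and is smooth on $\D$ in all cases, because the square root is smooth on positive definite matrices.

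\section{Theoretical Analysis}
\label{sec:theo}
We first prove convergence and then compare the argument with existing ones.
Throughout, Assumptions~\ref{ass:ref} and~\ref{ass:topo} are in force, and
\begin{equation}\label{eq:K}
    K=2m^2\ell\sqrt{N/w_{\min}},
\end{equation}
where $w_{\min}=\min_e w_e$ and $\ell$ is the length of the longest edge of any reference element.

\subsection{Properties of Convergence}
\label{subsec:conv}
The starting point is that any face contains a direction in which two matrices of $\Q$ differ the most.

\begin{lemma}[Shared Direction]\label{lem:face}
    For $\X,\Y\in\Q$, every hyperplane contains a unit vector $\vv$ with $\|(\X-\Y)\vv\|=\|\X-\Y\|$.
\end{lemma}
\begin{proof}
    In cases $\mathrm{T}$ and $\mathrm{TS}$, $\X-\Y$ is a multiple of $\I$ and any unit vector will do.
    Otherwise $\X=a\Rot_1$ and $\Y=b\Rot_2$ with $a,b>0$ and $\Rot_1,\Rot_2\in\SO(d)$.
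    The matrix $\Rot_1^\top\Rot_2$ turns a two-dimensional subspace $\Pi$ through an angle $\theta$ and fixes $\Pi^\perp$.
    For a unit vector $\vv$ with orthogonal projection $\vv_\Pi$ onto $\Pi$,
    \begin{align*}
        \|(\X-\Y)\vv\|^2&=a^2+b^2-2ab\,\vv^\top\Rot_1^\top\Rot_2\vv\\
        &=(a-b)^2+2ab(1-\cos\theta)\|\vv_\Pi\|^2 .
    \end{align*}
    Every unit vector of $\Pi$ maximizes this expression.
    Since $\dim\Pi=2$, every hyperplane contains such a vector.
\end{proof}

Adjacent deformation gradients agree along their common face, so Lemma~\ref{lem:face} forces their projections to be close.

\begin{lemma}[Energy Bounds the Error]\label{lem:rigid}
    For every $\p\in\D$ there is $\z\in\M$ with $\|\p-\z\|\le K\sqrt{V(\p)}$.
\end{lemma}
\begin{proof}
    Put $\X_e=\Proj(\F_e)$ and $r=\sqrt{V(\p)/w_{\min}}$, so that $\|\F_e-\X_e\|\le r$ for all $e$.
    Let $e$ and $e'$ be adjacent.
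    The reference edge vectors of their common face span a hyperplane by Assumption~\ref{ass:ref}, and $\F_e=\F_{e'}$ on it by~\eqref{eq:F}.
    Choosing $\vv$ in this hyperplane by Lemma~\ref{lem:face} gives
    \begin{equation*}
        \|\X_e-\X_{e'}\|=\|(\X_e-\F_e)\vv+(\F_{e'}-\X_{e'})\vv\|\le 2r .
    \end{equation*}
    Fix an element $f$ containing agent $1$.
    By Assumption~\ref{ass:topo}, each element $e$ is joined to $f$ by a path of at most $m$ elements, and hence $\|\F_e-\X_f\|\le 2mr$.

    Define $\z\in\M$ by $\z_i=\p_1+\X_f(\q_i-\q_1)$, and let $\h=\p-\z$.
    Then $\h_1=\mathbf{0}$, and for $i,j\in\V_e$,
    \begin{equation*}
        \|\h_i-\h_j\|=\|(\F_e-\X_f)(\q_i-\q_j)\|\le 2mr\ell .
    \end{equation*}
    The same paths lead from agent $1$ to any agent in at most $m$ such steps.
    Thus $\|\h_i\|\le 2m^2r\ell$ for all $i$, and $\|\h\|\le K\sqrt{V(\p)}$.
\end{proof}

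In particular, $\M$ is exactly the zero set of $V$ in $\D$.
Looking at $V$ on the segment from $\z$ to $\p$ now gives a lower bound on the gradient.

\begin{lemma}[Gradient Bounds the Energy]\label{lem:grad}
    Every $\p^*\in\M$ is the center of an open ball $\B\subseteq\D$ on which
    \begin{equation}\label{eq:PL}
        \sqrt{V}\le K\|\nabla V\| .
    \end{equation}
    In cases $\mathrm{T}$ and $\mathrm{TS}$ one can take $\B=\R^{dN}$.
\end{lemma}
\begin{proof}
    Given $\p\in\D$, take $\z$ from Lemma~\ref{lem:rigid}, and put $\h=\p-\z$ and $\varphi(\tau)=V(\z+\tau\h)$.
    Since $V\ge0$ and $V(\z)=0$, we have $\varphi(0)=\varphi'(0)=0$.
    If the segment from $\z$ to $\p$ lies in $\D$, two integrations by parts give
    \begin{equation}\label{eq:trap}
    \begin{aligned}
        \nabla V(\p)^\top\h-2V(\p)&=\varphi'(1)-2\varphi(1)\\
        &=\int_0^1\tau(1-\tau)\varphi'''(\tau)\,\mathrm{d}\tau .
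    \end{aligned}
    \end{equation}
    In cases $\mathrm{T}$ and $\mathrm{TS}$ the integral is zero for every $\p$, because $V$ is quadratic.

    In the other two cases, fix a closed ball in $\D$ centered at $\p^*$, and let $L$ bound the norm of the third derivative of $V$ on it.
    As $\p\to\p^*$ we have $V(\p)\to0$, and hence $\z\to\p^*$.
    So for all $\p$ in a small enough ball $\B$ about $\p^*$, the segment lies in the closed ball and $LK^3\sqrt{V(\p)}\le1$.
    The integral then has absolute value at most
    \begin{equation*}
        L\|\h\|^3\le LK^3V(\p)^{3/2}\le V(\p).
    \end{equation*}

    In all cases, therefore,
    \begin{equation*}
        V(\p)\le\nabla V(\p)^\top\h\le K\|\nabla V(\p)\|\sqrt{V(\p)}
    \end{equation*}
    on $\B$, which is~\eqref{eq:PL}.
\end{proof}

Integrating~\eqref{eq:PL} along a solution gives the main result, as shown in the Appendix.
Items 1)--4) are~\cite[Theorem~1]{cao}.

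\begin{theorem}\label{thm:main}
    Let Assumptions~\ref{ass:ref} and~\ref{ass:topo} hold and let all $w_e>0$.
    The closed loop~\eqref{eq:dyn}, \eqref{eq:law} converges
    \begin{enumerate}
        \item globally to $\M_{\mathrm{T}}$ for $\Psi=\Psi_{\mathrm{T}}$;
        \item locally to $\M_{\mathrm{TR}}$ for $\Psi=\Psi_{\mathrm{TR}}$;
        \item globally to $\M_{\mathrm{TS}}$ for $\Psi=\Psi_{\mathrm{TS}}$;
        \item locally to $\M_{\mathrm{TRS}}$ for $\Psi=\Psi_{\mathrm{TRS}}$.
    \end{enumerate}
    More precisely, every $\p^*\in\M$ has an open neighborhood $\U$, equal to $\R^{dN}$ in items 1) and 3), with the following property.
    Each solution with $\p(0)\in\U$ exists in $\D$ for all $t\ge0$ and has a limit $\p^\infty\in\M$, with
    \begin{equation}\label{eq:rate}
        \|\p(t)-\p^\infty\|\le 2K\sqrt{V(\p(0))}\,\exp\!\Big(-\frac{t}{2K^2}\Big).
    \end{equation}
\end{theorem}

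\begin{remark}
    The neighborhoods in items 2) and 4) can be chosen uniformly.
    Applying $\mathbf{x}\mapsto s\Rot\mathbf{x}+\mathbf{b}$ to all agents, with $s\Rot\in\Q$, multiplies $V$ by $s^2$ and so maps solutions to solutions.
    If a ball of radius $\delta$ serves as $\U$ at $\q$, then a ball of radius $s\delta$ serves at every target of scale $s$.
    In item 2) this is a tube of constant width around $\M_{\mathrm{TR}}$.
    In item 4) the limit belongs to $\M_{\mathrm{TRS}}$ itself, so the formation does not shrink to a point.
\end{remark}

\subsection{Connections with Existing Methods}
\label{subsec:con}

\subsubsection{Connection to Hessian-based Analysis}
The idea of passing information across shared faces comes from~\cite{cao}, whose Lemma~1 is the case $V(\p)=0$ of our Lemma~\ref{lem:rigid}.
There the idea is used once for the zero sets and again for the Hessian kernels, each time case by case.
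For the two local statements, the written proof ends with the kernel.
Passing from there to convergence requires a further theorem on manifolds of equilibria, of the kind used in~\cite{krick}.

Here the faces are crossed once, with an inequality in place of an equality.
This removes the second variations, the kernel computations and the further theorem.
We also never use the manifold structure of $\M$, the fact that $\Proj$ is a nearest-point map, or a formula for $\nabla V$.

\subsubsection{Connection to Gradient Inequalities}
One could also combine the zero-set lemma of~\cite{cao} with the analyticity of $V$ on $\D$ and the {\L}ojasiewicz inequality, in the spirit of~\cite{oh}.
That route is short to state, but it places the difficulty in a deep theorem, and it gives no exponential rate unless the exponent is determined separately.

Inequality~\eqref{eq:PL} is Polyak's condition~\cite{polyak}.
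That it follows locally from quadratic growth is known for all $C^2$ functions~\cite[Props.~2.4 and~2.8]{rb}.
Lemma~\ref{lem:grad} proves the instance we need from~\eqref{eq:trap}, which is the error formula of the trapezoidal rule for $\varphi'$.
The length estimate in the Appendix is the classical argument of {\L}ojasiewicz~\cite{loj}.

\subsubsection{Connection to Geometric Rigidity}
Lemma~\ref{lem:face} is a quantitative form of the classical fact that two rotations cannot differ by a matrix of rank one; see, e.g.,~\cite{bj}.
Controlling the jump between two rotations by its tangential part is a known device in piecewise rigidity~\cite{cgp}.
Lemma~\ref{lem:rigid} is a finite-dimensional analogue of the estimates of Friesecke, James and M\"uller~\cite{fjm} and of Faraco and Zhong~\cite{fz}.
Those estimates treat arbitrary Sobolev maps and are much harder.
Ours is elementary because $K$ may depend on the number of elements.

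\section{Conclusions and Future Work}
\label{sec:conclusion}
For non-degenerate reference elements connected through their faces, one shared direction per face suffices to bound the formation error by the square root of the energy.
All four convergence statements of Cao and Xie, two global and two local, follow from this bound by elementary calculus.

We have not optimized $K$, and we have not computed the size of the neighborhoods in the two local cases.
Finding how the best rate and the region of attraction depend on the dual graph is a natural next step.

\section{Appendix}
\subsection{Proof of Theorem~\ref{thm:main}}
Let $\rho\in(0,\infty]$ be the radius of the ball $\B$ of Lemma~\ref{lem:grad}, with $\rho=\infty$ in cases $\mathrm{T}$ and $\mathrm{TS}$.
The set
\begin{equation*}
    \U=\big\{\p\in\B \;\big|\; \|\p-\p^*\|+2K\sqrt{V(\p)}<\rho\big\}
\end{equation*}
is an open neighborhood of $\p^*$, and it is $\R^{dN}$ if $\rho=\infty$.

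Let $\p(0)\in\U$, and let $[0,t_{\max})$ be the maximal interval on which the solution of $\dot{\p}=-\nabla V(\p)$ exists in $\B$.
The zeros of $V$ are equilibria and lie in $\M$ by Lemma~\ref{lem:rigid}.
By uniqueness of solutions, either $\p(t)$ is a constant in $\M$ and we are done, or $g(t)=\sqrt{V(\p(t))}$ is positive throughout.
In the latter case, $\|\dot{\p}\|=\|\nabla V\|$ and~\eqref{eq:PL} give
\begin{equation*}
    -\dot g=\frac{\|\nabla V\|^2}{2g}\ \ge\ \frac{\|\dot{\p}\|}{2K}\ \ge\ \frac{g}{2K^2}.
\end{equation*}
Integrating, for $0\le t\le t'<t_{\max}$,
\begin{equation}\label{eq:length}
    \|\p(t')-\p(t)\|\le 2Kg(t)\le 2Kg(0)\exp\!\Big(-\frac{t}{2K^2}\Big).
\end{equation}
Taking $t=0$ shows that the solution stays within distance $\|\p(0)-\p^*\|+2Kg(0)<\rho$ of $\p^*$.
It thus remains in a compact subset of $\B$, so $t_{\max}=\infty$.
By~\eqref{eq:length} and the Cauchy criterion, it has a limit $\p^\infty\in\B$.
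Since $g(t)\to0$, we have $V(\p^\infty)=0$, and $\p^\infty\in\M$ by Lemma~\ref{lem:rigid}.
Letting $t'\to\infty$ in~\eqref{eq:length} gives~\eqref{eq:rate}. \hfill$\square$

\end{document}
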